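# Locally private measurement of higher-degree statistics from random projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a U-statistic of any fixed degree $r\ge3$ can be computed under non-interactive local differential privacy. Suppose $n$ users hold points from a domain of size $k$, the privacy parameter is $\epsilon\le1$, and $N=n\epsilon^2\ge1$. For every kernel, the optimal mean squared error lies, up to constants, between $Z^2$ and $\Lambda Z^2$. Here $Z$ is a factorization quantity of the kernel and
$$\Lambda=\min\{N,\ \log(e+k/N)\}.$$
Both ends are attained for all $n$, $\epsilon$ and $k$. In particular, the error is determined up to constants once $N\gtrsim k$. On large domains the factor $\Lambda$ persists under unlimited interaction, so a known interactive guarantee for degree two fails at degree three. We also characterize the kernels whose sample complexity is free of the domain size.

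## 1 Introduction

Many statistics average a kernel over triples or larger tuples of records. Examples include Spearman's $\rho$, triplet losses, distance covariance and Hoeffding's $D$. This paper addresses the following problem.

**Problem statement:** Each of $n$ users holds one record and trusts nobody with it. Given a kernel of degree $r\ge3$, what is the smallest error with which an analyst can estimate its average over all $r$-tuples of users?

### 1.1 Motivation

Vepakomma, Pushpita and Raskar [22] measure distance covariance between the data of two parties. Building on [17], they have one party release noisy one-dimensional random projections, from which the receiver assembles the nonlinear statistic. A fresh projection on each disjoint block of records conserves the privacy budget.

Distance covariance is a U-statistic of degree four. This suggests privatized random projections as a tool for general statistics of higher degree. We develop that idea in the local model and find its limits.

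#### 1.1.1 Earlier work on private U-statistics

1. **Degree one.** Edmonds, Nikolov and Ullman [11] characterize the non-interactive error of a family of linear queries by its approximate $\gamma_2$ norm, up to logarithmic factors.

2. **Degree two.** Bell et al. [2] initiated the study of locally private U-statistics. The closest work to ours is by Ghazi et al. [12]. In our notation, they bound the error for degree two above by $O(Z^2\log k)$ and below by $\tilde\Omega(Z^2)$. They also give a three-round protocol with error $O(\|T\|_\infty^2/N)$ once $n\ge(\gamma_2(T)\log k/(\epsilon\|T\|_\infty))^{O(1)}$. They leave higher degrees open.

3. **Degree three and above.** Power sums, which for integer exponents correspond to one particular kernel, are studied in [5, 18]. Sinh and Ramon [21] treat general kernels, but use secure multi-party computation in place of the local model. We know of no earlier characterization for general kernels in the local model.

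### 1.2 Contributions

1. We characterize the non-interactive error of every kernel of degree $r\ge3$ within the factor $\Lambda$ (Theorems 1 and 2). The lower bound loses no logarithms. The upper bound needs no shared randomness.
2. We show that $\Lambda$ is the right factor, up to constants, for all $n,\epsilon,k$ (Theorem 3).
3. We show that full interaction does not reduce this factor when $n\le k^{1/5}$ (Theorem 4).
4. We show that a family of bounded kernels has domain-free sample complexity if and only if averaging private projections over disjoint blocks achieves it (Theorem 5).

## 2 Preliminaries

Throughout, $\mathcal X$ has $k\ge2$ elements, $n\ge r\ge3$, $0<\epsilon\le1$ and $N=n\epsilon^2\ge1$. Logarithms are natural. The constants $C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $r$. We fix a reference point $o\in\mathcal X$.

### 2.1 Statistics and protocols

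**U-statistics.** A kernel is a symmetric function $T:\mathcal X^r\to\mathbb R$. For a dataset $(x_1,\dots,x_n)$, the statistic $U_T$ is the average of $T(x_{i_1},\dots,x_{i_r})$ over all tuples of distinct indices. We write $h$ for the empirical distribution and $\operatorname{osc}(T)=\max T-\min T$. Functions on $\mathcal X$ are extended linearly to signed measures, in each argument.

**Non-interactive protocols.** User $i$ sends one message with law $Q_i(\cdot|x_i)$, where $Q_i(\cdot|x)\le e^\epsilon Q_i(\cdot|x')$ for all $x,x'$. In a *private-coin* protocol the $Q_i$ are fixed. In a *public-coin* protocol they may depend on a shared random seed, which is part of the transcript.

**Interactive protocols.** Users may speak any number of times, and the whole transcript $\pi$ must be $\epsilon$-differentially private. We use only the standard product form of such protocols. Relative to its law on the dataset $(o,\dots,o)$, the transcript has density
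$$\prod_{i=1}^n\ell_i(\pi,x_i),\qquad \ell_i(\pi,o)=1,\qquad \ell_i(\pi,x)\le e^\epsilon\ell_i(\pi,x').\tag{1}$$

**Risks.** The error of a protocol is its largest mean squared error for $U_T$ over all datasets. The infima over the three classes are
$$R_{\rm priv}(T)\ge R_{\rm pub}(T)\ge R_{\rm int}(T).$$

### 2.2 Two measures of a kernel

**a.) Factorization.** An *$(a,b)$-factorization* of $T$ is an identity
$$T(x,y)=c(y)+\langle\phi(x),\psi(y)\rangle+\Delta(x,y),\qquad x\in\mathcal X,\ y\in\mathcal X^{r-1},$$
where $\phi,\psi$ take values in a Hilbert space, $\|\phi(x)\|\le1$, $\|\psi(y)\|\le b$ and $|\Delta|\le a$. Define
$$Z(T)=\inf\{a+b/\sqrt N\}$$
over all such factorizations. Apart from the free term $c(y)$, $\sqrt N Z(T)$ is the quantity $\zeta$ of [12], applied to $T$ as a $k\times k^{r-1}$ matrix.

**b.) Slicing.** For a function $T'$ on $\mathcal X^r$, let $\nu(T')$ be the least $B$ such that
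$$T'(x_1,\dots,x_r)=B\,\mathbb E\prod_{j=1}^rf_j(x_j)\tag{2}$$
for some jointly random functions $f_j:\mathcal X\to[-1,1]$. This is the projective tensor norm, and the $f_j$ play the role of one-dimensional random projections. Put
$$\nu_\alpha(T)=\min\{\nu(T'):\|T-T'\|_\infty\le\alpha\}.$$

## 3 Method

### 3.1 Approach

The analyst integrates out the arguments of $T$ one at a time, using fresh private projections for each. The difficulty is that estimation noise destroys the factorization needed for the next argument.

We therefore split each noisy function into three parts. The first factors through $\phi$ and is integrated against a private estimate of $\phi(h)$. The second has small Euclidean norm and is integrated against a private histogram. The third is uniformly small and is discarded. This step is related to the projection mechanism of [20].

#### 3.1.1 Proposed private estimator

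By Lemma 2 in Appendix A, we may subtract a constant from $T$ and assume that it has an $(a,b)$-factorization with $c=0$. Let $\sigma\asymp N^{-1/2}$ be as in Lemma 1 below, and set
$$\kappa=e+k/N,\qquad\lambda=b\sigma\sqrt{2r\log\kappa},\qquad\tau_j=(2^j-1)(a+\lambda).$$

> **Peeling estimator**
>
> 1. **Users' side:** Each user sends $r$ private projections of $\phi(x_i)$ and $r$ private projections of the indicator vector of $x_i$, all independent.
> 2. **Analyst's side:**
>    - (a) Form estimates $F_1,\dots,F_r$ of $\phi(h)$ and $H_1,\dots,H_r$ of $h$. Set $\hat v_0=T$.
>    - (b) For $j=1,\dots,r$ and each $y\in\mathcal X^{r-j}$, choose $(w,d,\rho)$ minimizing $\|d\|_2$ subject to
>    $$\hat v_{j-1}(x,y)=\langle\phi(x),w\rangle+d(x)+\rho(x)\quad(x\in\mathcal X),$$
>    $$\|w\|\le b,\qquad\|\rho\|_\infty\le a+\tau_{j-1}.$$
>    Set $\hat v_j(y)=\langle w,F_j\rangle+\langle d,H_j\rangle$.
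>    - (c) Output $\hat v_r$.

### 3.2 Privatizing a projection

We use a Gaussian form of the half-space randomizer of [9, 3].

**Lemma 1.** *Let $v$ map $\mathcal X$ into a Euclidean unit ball. There is an $\epsilon/(2r)$-private randomizer whose outputs give an unbiased estimate $Y$ of $v(h)$ with*
$$\mathbb E\,e^{\langle w,Y-v(h)\rangle}\le e^{\sigma^2\|w\|^2/2}\quad\text{for all }w,\qquad\sigma=C/\sqrt N.$$

*Proof.* Append a coordinate so that $\|v(x)\|=1$. The user draws a standard Gaussian vector $g$ and an independent sign $\xi$ with mean $\theta=\tanh(\epsilon/(4r))$. The message is $z=\xi\operatorname{sign}(\langle g,v(x)\rangle)\,g$.

Relative to the Gaussian law, $z$ has density $1+\theta\operatorname{sign}\langle z,v(x)\rangle$. This gives privacy and $\mathbb Ez=\theta\sqrt{2/\pi}\,v(x)$. Since $|\langle w,z\rangle|=|\langle w,g\rangle|$, the centered message is sub-Gaussian with an absolute constant. Average the messages and divide by $\theta\sqrt{2/\pi}$. ∎

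By composition, the peeling estimator is $\epsilon$-private.

#### 3.2.1 An estimator on disjoint blocks

For functions of the form (2), the disjoint-block scheme of [22] applies directly. A hashing scheme of this kind was used for collision probabilities in [4].

Let $m=\min\{n,r\lceil\epsilon^{-2}\rceil\}$. The seed selects $M=\lfloor n/m\rfloor$ uniformly random disjoint blocks of $m$ users, and an independent copy of $(f_1,\dots,f_r)$ for each block. User $i$ sends $z_{ij}=f_j(x_i)+\mathrm{Lap}(2r/\epsilon)$ for $j\le r$, which is $\epsilon$-private.

Let $V_l$ be the average of $\prod_jz_{i_jj}$ over tuples of distinct users in block $l$. The **block estimator** is $(B/M)\sum_lV_l$.

### 3.3 Utility results

Recall that $\Lambda=\min\{N,\log(e+k/N)\}$.

**Theorem 1 (Error bound).** *Every kernel satisfies $R_{\rm priv}(T)\lesssim\Lambda Z(T)^2$.*

*Proof.* See Appendix B.

**Theorem 2 (Lower bound).** *Every kernel satisfies $R_{\rm pub}(T)\gtrsim Z(T)^2$.*

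*Proof.* See Appendix C.

The lower bound is attained by a kernel that averages a nonconstant indicator over its arguments. The upper bound is attained as well.

**Theorem 3 (Sharpness).** *For every $k\ge5$ there is a kernel $T$ with values in $[-1,1]$ such that, for all $n$ and $\epsilon$,*
$$Z(T)^2\asymp1/N,\qquad R_{\rm pub}(T)\asymp R_{\rm priv}(T)\asymp\Lambda/N.$$

*Proof.* See Appendix D.

For $k<5$ we have $\Lambda\asymp1$. Hence, for all $n,\epsilon,k$, taking suprema over nonconstant kernels,
$$\sup_T\frac{R_{\rm priv}(T)}{Z(T)^2}\asymp\sup_T\frac{R_{\rm pub}(T)}{Z(T)^2}\asymp\min\Big\{n\epsilon^2,\ \log\Big(e+\frac{k}{n\epsilon^2}\Big)\Big\}.$$
A logarithm of similar form appears for quadratic functionals of sparse Gaussian means [6].

**Theorem 4 (Interaction).** *There is an absolute constant $k_0$ with the following property. If $k\ge k_0$ and $n\le k^{1/5}$, then some kernel with values in $[0,1]$ has*
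$$Z(T)^2\lesssim1/\Lambda\qquad\text{and}\qquad R_{\rm int}(T)\ge1/16.$$

*Proof.* See Appendix E.

Appendix E also deduces that the interactive guarantee of [12] has no analogue at degree three.

**Theorem 5 (Slicing theorem).** *Let $|T|\le1$ and $0<\alpha\le1$.*

*(a) The block estimator gives $R_{\rm pub}(T)\lesssim\alpha^2+\nu_\alpha(T)^2/N$.*

*(b) If $R_{\rm int}(T)<\alpha^2$, then $\nu_{C\alpha}(T)\le C(e^{3N}/\alpha)^r$.*

*Proof.* See Appendix F.

Fix $\epsilon$ and a family of degree-$r$ kernels bounded by one, on arbitrary finite domains. By Theorem 5, every accuracy is attainable with a number of users uniform over the family if and only if $\sup_T\nu_\alpha(T)<\infty$ for every $\alpha>0$. This holds for both public-coin and fully interactive protocols.

## 4 Computational complexity

An optimal factorization is the solution of a semidefinite program of size $k^{O(r)}$. We may take $\phi$ to have dimension at most $k$, so each user of the peeling estimator sends $O(rk)$ real numbers. The analyst solves $O(k^{r-1})$ convex programs, each with $O(k)$ variables. In the block estimator each user sends $r$ numbers.

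## 5 Examples

1. **Lipschitz kernels.** Let $T$ on $[0,1]^r$ be 1-Lipschitz in each argument. The identity
$$T(x,y)=T(0,y)+\int_0^1\mathbf 1[u\le x]\,\partial_uT(u,y)\,du$$
is a $(0,1)$-factorization. Rounding to a grid of $\lceil\sqrt N\rceil+1$ points changes $U_T$ by at most $r/\sqrt N$ and makes $\Lambda\lesssim1$. Theorem 1 gives the optimal rate $O(1/N)$ with private coins. For degree two, the bounds in [2] and [12] were $O(N^{-1/2})$ and $O(\log n/N)$.

2. **Rank correlations.** Let $\mathcal X=\{1,\dots,m\}^2$, and let $|T|\le1$ depend only on the order pattern in each coordinate, as for Hoeffding's $D$. Each $T(\cdot,y)$ is then constant on the cells of a partition into $O(\log^2m)$ dyadic rectangles. Each point lies in $O(\log^2m)$ dyadic rectangles. Taking $\phi(x)$ to be the normalized indicator of these gives $b\lesssim\log^2m$. The error is $O(\log^4m\,\log(e+m^2/N)/N)$.

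3. **Distance covariance.** Let records be pairs $(u,v)$ from a finite subset of a product of Euclidean unit balls. The unbiased sample distance covariance is the U-statistic of
$$\|u_1-u_2\|\big(\|v_1-v_2\|+\|v_3-v_4\|-2\|v_1-v_3\|\big).$$
Schoenberg's embedding [7] gives $\|u-u'\|=\|u\|+\|u'\|-2\langle\Psi(u),\Psi(u')\rangle$ with $\|\Psi\|\le1$. By Grothendieck's inequality [8], inner products of vectors in a unit ball have $\nu\le2$. Since $\nu$ is subadditive and submultiplicative, the kernel has $\nu\le144$. Theorem 5(a) gives error $O(1/N)$, whatever the dimensions and the domain size.

## 6 Conclusion

One matrix factorization controls the non-interactive error of a U-statistic of any fixed degree. For degree at least three it does so within the factor $\min\{N,\log(e+k/N)\}$, and this factor cannot be improved. Private random projections attain the upper bound. Their disjoint-block form succeeds whenever domain-free estimation is possible.

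## 7 Future work

We have not determined the worst-case factor for interactive protocols when $n>k^{1/5}$. When $k\gg N$, locating an individual kernel between $Z^2$ and $\Lambda Z^2$ requires a finer invariant than $Z$. We have also not treated $\epsilon>1$, approximate privacy, or the optimal dependence on $r$.

## Appendix A. Two lemmas

**Lemma 2.** *Let $T$ have an $(a,b)$-factorization.*

*(i) $\operatorname{osc}(T)\le2r(a+b)$. Hence $Z(T)\ge\operatorname{osc}(T)/(2r\sqrt N)$.*

*(ii) For any value $t$ of $T$, the kernel $T-t$ has a $(Ca,Cb)$-factorization with $c=0$.*

*(iii) $|U_T-T(h,\dots,h)|\lesssim(a+b)/n$.*

*(iv) If $T$ has degree three, its average over the 3-subsets of $r$ arguments is a degree-$r$ kernel with the same U-statistic and an $(a,b)$-factorization.*

*Proof.* (i) Changing the first argument changes $T$ by at most $2(a+b)$. By symmetry the same holds for each argument.

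(ii) By (i), $|c(y)-t|\le(2r+1)(a+b)$. Write $c-t=c_1+c_2$ with $|c_1|\le(2r+1)a$ and $|c_2|\le(2r+1)b$. Add $c_1$ to $\Delta$, and use the vectors $(\phi,1)/\sqrt2$ and $\sqrt2(\psi,c_2)$.

(iii) Among $r$ independent uniform indices, a repetition has probability at most $r^2/n$. Apply (i).

(iv) Put the terms that omit the first argument into $c(y)$, and average the factorizations of the others. ∎

Related two-point bounds for fully interactive protocols appear in [10, 15]. Our proof of the next one uses Azuma's argument for multiplicative systems [1].

**Lemma 3.** *Let $P,P'$ be the transcript laws of an interactive protocol on independent inputs with laws $p_i$ and $p_i'$. If $\mathrm{TV}(p_i,p_i')\le\delta$ for all $i$, then*
$$\mathbb E_{P'}(dP/dP')^2\le e^{3N\delta^2},\qquad\mathrm{KL}(P\|P')\le3N\delta^2.$$

*Proof.* Put $u_i=\ell_i(\pi,p_i)/\ell_i(\pi,p_i')-1$. By (1), $|u_i|\le\beta:=(e^\epsilon-1)\delta$, and $\beta^2\le3\epsilon^2\delta^2$.

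For every set $S$ of users, $\prod_{i\in S}(1+u_i)$ is a probability density relative to $P'$. Inclusion–exclusion gives $\mathbb E_{P'}\prod_{i\in S}u_i=0$ for $S\ne\emptyset$. Therefore
$$\mathbb E_{P'}\prod_i(1+u_i)^2\le\mathbb E_{P'}\prod_i(1+\beta^2+2u_i)=(1+\beta^2)^n.$$
The bound on KL follows by Jensen's inequality. ∎

## Appendix B. Proof of the error bound

Fix the dataset and an $(a,b)$-factorization with $c=0$. For $y\in\mathcal X^{r-j}$ let $v_j(y)=T(h,\dots,h,y)$, with $j$ copies of $h$. Define
$$s_j=\max_y\big\|(|\hat v_j(y)-v_j(y)|-\tau_j)_+\big\|_{L^2},$$
where the norm is over the protocol's randomness. Then $s_0=0$.

Fix $j\ge1$ and $y$. Abbreviate $v=v_{j-1}(\cdot,y)$ and $\hat v=\hat v_{j-1}(\cdot,y)$.

**The Euclidean part is small.** By symmetry, $v(x)=T(x,h,\dots,h,y)$. Averaging the factorization shows that $v$ is uniformly within $a$ of $\langle\phi(\cdot),w^*\rangle$ for some $\|w^*\|\le b$. Using $w^*$ in the analyst's program gives
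$$\|d\|_2^2\le\sum_x(|\hat v(x)-v(x)|-\tau_{j-1})_+^2,\qquad\text{so}\qquad\mathbb E\|d\|_2^2\le ks_{j-1}^2.$$

**Error decomposition.** Since $v_j(y)=\langle v,h\rangle$,
$$\hat v_j(y)-v_j(y)=\langle\hat v-v,h\rangle-\langle\rho,h\rangle+\langle w,F_j-\phi(h)\rangle+\langle d,H_j-h\rangle.$$
We have $\tau_j=2\tau_{j-1}+a+\lambda$ and $|\langle\rho,h\rangle|\le a+\tau_{j-1}$. So $(|\hat v_j(y)-v_j(y)|-\tau_j)_+$ is at most
$$\sum_xh(x)(|\hat v(x)-v(x)|-\tau_{j-1})_++(|\langle w,F_j-\phi(h)\rangle|-\lambda)_++|\langle d,H_j-h\rangle|.$$

The first term has $L^2$ norm at most $s_{j-1}$, because $h$ is a fixed probability vector. For the other two, $(w,d)$ depends only on earlier releases, so Lemma 1 applies conditionally on it. The second term has second moment at most
$$\int_0^\infty4u\,e^{-(\lambda+u)^2/(2b^2\sigma^2)}\,du\le4b^2\sigma^2\kappa^{-r}.$$
The third has second moment at most $\sigma^2\mathbb E\|d\|_2^2\lesssim\kappa s_{j-1}^2$.

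**Conclusion.** We have shown
$$s_j\le C\sqrt\kappa\,s_{j-1}+2b\sigma\kappa^{-r/2},$$
and hence $s_r\lesssim b\sigma$. With Lemma 2(iii),
$$\|\hat v_r-U_T\|_{L^2}\lesssim\tau_r+s_r+(a+b)/n\lesssim a+b\sqrt{(\log\kappa)/N}.$$
Optimizing over factorizations gives $R_{\rm priv}\lesssim Z^2\log\kappa$. Outputting any fixed value of $T$ gives $R_{\rm priv}\le\operatorname{osc}(T)^2\lesssim NZ^2$. ∎

## Appendix C. Proof of the lower bound

Take a public-coin protocol whose estimator $\hat U$ has error at most $\alpha^2$, with $\alpha>0$. Step 1 extends the simulation of users in [12] to higher degrees. Steps 2 and 3 give a version of the linear-query lower bound of [11] with no logarithmic loss.

**Step 1: the same transcript answers linear queries.** We claim that for each $y\in\mathcal X^{r-1}$, the transcript gives an estimate of $T(h,y)$ with $L^2$ error at most $\beta=C\alpha$ on every dataset.

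Fix a distribution $p$ and $t\in[0,1]$. Independently for each user, the analyst keeps the message with probability $t$. Otherwise it substitutes a message generated by the same randomizer from a fresh draw of $p$. The result is a transcript for a random dataset $x'$ with independent entries of law $(1-t)p+t\delta_{x_i}$.

Let $\hat g(t)$ be the average of $\hat U$ over the analyst's randomness. For a fixed true dataset, $x'$ is independent of the true transcript. Jensen's inequality therefore gives
$$\|\hat g(t)-g(t)\|_{L^2}\le\alpha,\qquad\text{where }g(t)=\mathbb E\,U_T(x').$$
The function $g$ is a polynomial of degree at most $r$, and $g'(0)=rT(h-p,p,\dots,p)$. Interpolating at $t=0,1/r,\dots,1$ thus estimates $T(h,p,\dots,p)$ with $L^2$ error $O(\alpha)$.

Put $p_S=|S|^{-1}\sum_{j\in S}\delta_{y_j}$. The claim follows from the polarization identity
$$T(h,y)=\frac1{(r-1)!}\sum_{\emptyset\ne S\subseteq[r-1]}(-1)^{r-1-|S|}|S|^{r-1}\,T(h,p_S,\dots,p_S).$$

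**Step 2: passing to independent samples.** Fix $y$ and let $f=T(\cdot,y)$. Draw each input independently and uniformly from a maximizer and a minimizer of $f$. Given the transcript, the inputs remain independent, and each of the two values has probability at least $1/(1+e)$.

The conditional variance of $f(h)$ is then at least $\operatorname{osc}(f)^2/(6n)$, so $\operatorname{osc}(f)^2/n\le6\beta^2$. Consequently, for i.i.d. inputs from any $p$, the variance of $f(h)$ is at most $3\beta^2/2$. The estimate from Step 1 is thus within $3\beta$ of $f(p)$ in $L^2$.

**Step 3: extracting a factorization.** For a seed $\omega$ and a message $z$, let
$$\Phi(x)(i,\omega,z)=\frac{dQ_i^\omega(\cdot|x)}{dQ_i^\omega(\cdot|o)}(z)-1.$$
Regard $\Phi(x)$ as an element of the Hilbert space $\mathcal H=\bigoplus_iL^2\big(\mathbb P(d\omega)Q_i^\omega(dz|o)\big)$. It does not depend on $y$, and $\|\Phi(x)\|^2\le3N$.

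Let $P_p$ be the transcript law for i.i.d. inputs from $p$. Bounding each user's KL divergence by the $\chi^2$ divergence gives
$$\mathrm{KL}(P_p\|P_{p'})\le e\,\|\Phi(p-p')\|^2.$$
If $\|\Phi(p-p')\|\le1/4$, Pinsker's inequality gives $\mathrm{TV}(P_p,P_{p'})<1/3$. In that case $|f(p-p')|\le12\beta$. Otherwise, Step 2 and Chebyshev's inequality would give a test with both errors at most $1/4$.

Every $v\in\mathbb R^{\mathcal X}$ with zero sum and $\|v\|_1\le2$ is a difference of two distributions. By homogeneity, every zero-sum $v$ satisfies
$$|f(v)|\le6\beta\|v\|_1+48\beta\|\Phi(v)\|.$$
Apply the Hahn–Banach theorem to the functional $(v,\Phi(v))\mapsto f(v)$ on this subspace of $\ell_1\oplus\mathcal H$. We obtain $\Delta_y$ and $w_y$ with $\|\Delta_y\|_\infty\le6\beta$ and $\|w_y\|\le48\beta$, such that
$$f(v)=\Delta_y(v)+\langle\Phi(v),w_y\rangle\quad\text{for all zero-sum }v.$$
Hence $T(x,y)-\Delta_y(x)-\langle\Phi(x),w_y\rangle$ depends only on $y$. Rescaling $\Phi$ gives a $(6\beta,\,48\beta\sqrt{3N})$-factorization, so $Z(T)\lesssim\alpha$. ∎

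## Appendix D. Proof of sharpness

The construction is modeled on product problems in quasirandom groups [13, 14]. Random signs supply the mixing rate needed to cover the full range of $N$.

### D.1 The kernel

Let $q=\lfloor k/5\rfloor$ and $G=\mathbb Z/q\mathbb Z$. In this appendix, averages and $L^2$ norms on $G$ use the uniform probability measure. There is a sign matrix $S:G^2\to\{\pm1\}$ such that, for all $f,g:G\to\mathbb R$,
$$\mathbb E_z\big|\mathbb E_x\,S(x,z-x)f(x)g(z-x)\big|\le Cq^{-1/2}\|f\|_2\|g\|_2.\tag{3}$$

To see this, choose $S$ uniformly at random. For each $\chi:G\to\{\pm1\}$, the matrix $S(x,y)\chi(x+y)$ has independent uniform signs. Its operator norm exceeds $C\sqrt q$ with probability at most $2e^{-2q}$ [23, Theorem 4.4.5]. By a union bound, some $S$ satisfies the norm bound for all $2^q$ choices of $\chi$. Taking $\chi(z)$ to be the sign of the inner average proves (3).

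Place disjoint sets $A=G\times\{\pm1\}$, $B=G\times\{\pm1\}$ and $D=G$ inside $\mathcal X$. On $A\times B\times D$ define
$$T\big((x,s),(y,t),z\big)=st\,S(x,y)\,\mathbf 1[x+y=z].$$
Extend $T$ symmetrically, and by zero to all other triples.

With two arguments fixed, at most two values of the third give a nonzero entry. Taking $\phi$ to be the standard basis gives a $(0,\sqrt2)$-factorization. Lift $T$ to degree $r$ by Lemma 2(iv). The lifted kernel has oscillation $\gtrsim1$, so $Z^2\asymp1/N$.

Theorem 1 gives the upper bound on the risks. Theorem 2 gives the lower bound when $\Lambda$ is bounded. We therefore assume that $\Lambda$ exceeds a sufficiently large absolute constant. Put $m=\lceil\sqrt{44N/\Lambda}\rceil$. The definition of $\Lambda$ gives
$$44N/\Lambda\le m^2\le60N/\Lambda,\qquad q\gtrsim Ne^\Lambda.\tag{4}$$

### D.2 The hard datasets

Split the users into groups $I_A,I_B,I_D$, each of size at least $n/5$. Draw $z\in G$ and points $a_l=(x_l,s_l)\in A$, for $l\le m$, independently and uniformly. For a sign vector $\eta\in\{\pm1\}^m$ put
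$$b_l=\big(z-x_l,\ \eta_ls_lS(x_l,z-x_l)\big).$$
Each user in $I_A$ independently receives a uniformly chosen $a_l$. Each user in $I_B$ independently receives a uniformly chosen $b_l$. All users in $I_D$ receive $z$. Let $P_\eta$ be the transcript law, and write $P_\pm$ for the cases $\eta\equiv\pm1$.

The $x_l$ are distinct except with probability $m^2/q$. Condition on $z$ and on points $a_l$ with distinct $x_l$. For $\eta\equiv\pm1$, the mean of $U_T$ is $\pm c_n/m$, where
$$c_n=|I_A||I_B||I_D|\Big/\binom n3\ge6/125.$$
Changing one input changes $U_T$ by at most $6/n$. Its conditional variance is therefore at most $9/n\le540/(\Lambda m^2)$. By (4) and Chebyshev's inequality,
$$\Pr\big[\pm U_T\ge c_n/(2m)\big]\ge0.9\qquad\text{when }\eta\equiv\pm1.\tag{5}$$

### D.3 Changing one sign

Fix the public seed, and let $\eta,\eta'$ differ only in coordinate $l$. Put $\gamma=1/m+(1-1/m)e^{-\epsilon}\ge1/e$, and define probability measures
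$$\tilde Q_i(\cdot|a)=Q_i(\cdot|o)+\frac{Q_i(\cdot|a)-Q_i(\cdot|o)}{\gamma m}.$$
Given the points, the message of a user in $I_A$ has law
$$\frac1m\sum_jQ_i(\cdot|a_j)=\gamma\,\tilde Q_i(\cdot|a_l)+\frac1m\sum_{j\ne l}\big(Q_i(\cdot|a_j)-e^{-\epsilon}Q_i(\cdot|o)\big).$$
The last term is a nonnegative measure of mass $1-\gamma$ that does not involve $a_l$. The same holds in $I_B$.

Consider the reduced observation $(z,u,w)$, where
$$u\sim\bigotimes_{i\in I_A}\tilde Q_i(\cdot|a_l),\qquad w\sim\bigotimes_{i\in I_B}\tilde Q_i(\cdot|b_l).$$
From it we can generate the real transcript. First draw the other pairs given $z$. Then replace each message, with probability $1-\gamma$, by a draw from its normalized remainder. Finally generate the messages of $I_D$. This procedure is the same for $\eta$ and $\eta'$, so it suffices to compare the reduced observations.

Let $F_u(a)$ and $G_w(b)$ be the densities of $u$ and $w$ relative to their laws on input $o$. Expectations over $u,w$ below use these reference laws. Since $(e^\epsilon-1)^2/\gamma^2\le22\epsilon^2$,
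$$\mathbb E_uF_u(a)^2\le e^{22|I_A|\epsilon^2/m^2},\qquad\mathbb E_wG_w(b)^2\le e^{22|I_B|\epsilon^2/m^2}.$$
Write $F_u(x,s)=\bar f_u(x)+sf_u(x)$ and $G_w(y,t)=\bar g_w(y)+tg_w(y)$. The reduced observation has density
$$\mathbb E_x\big[\bar f_u(x)\bar g_w(z-x)+\eta_lS(x,z-x)f_u(x)g_w(z-x)\big].$$
By (3), the total variation distance between the two cases is at most
$$Cq^{-1/2}\,\mathbb E_u\|f_u\|_2\,\mathbb E_w\|g_w\|_2\le Cq^{-1/2}e^{11N/m^2}\le Cq^{-1/2}e^{\Lambda/4}.$$

### D.4 Conclusion

Average over the seed and change the $m$ signs one at a time. By (4),
$$\mathrm{TV}(P_+,P_-)\le Cmq^{-1/2}e^{\Lambda/4}\lesssim e^{-\Lambda/4},$$
which is at most $0.1$ for large $\Lambda$.

Under one of the two hypotheses, the estimate therefore has the wrong sign, or is zero, with probability at least $0.45$. By (5), its error is at least $c_n/(2m)$ with probability at least $0.35$. Hence $R_{\rm pub}\gtrsim m^{-2}\gtrsim\Lambda/N$. ∎

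## Appendix E. Proof of the interactive lower bound

We build a sparse family of tuples that no protocol can distinguish from a uniformly random tuple. This is a soft-covering argument in the spirit of [24], made uniform over protocols. Throughout, $k$ is sufficiently large. Set
$$s=30+\lceil300N/\log k\rceil,\qquad M=\lceil k^{3/2}\rceil,\qquad K=k^{1/10}.$$
Then $s\le k^{1/5}$. For $A\in\mathcal X^s$, let $p_A$ be its empirical distribution. Expectations over $A$ are uniform on $\mathcal X^s$.

Let $\mathcal L$ be the class of all functions
$$L(A)=\frac{\prod_{i\le n}w_i(p_A)}{\mathbb E_{A'}\prod_{i\le n}w_i(p_{A'})},\qquad w_i:\mathcal X\to[1,e].$$

**Lemma 4.** *There are $A_1,\dots,A_M\in\mathcal X^s$ such that:*

*(i) any two distinct points occur together in at most 20 of the tuples;*

*(ii) at least 90% of the tuples have distinct entries;*

*(iii) every $L\in\mathcal L$ satisfies $M^{-1}\sum_tL(A_t)\ge\mathbb E_A\min\{L(A),K\}-0.1$.*

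*Proof.* Draw the tuples independently and uniformly. Property (i) fails with probability at most
$$k^2(Ms^2/k^2)^{21}\le2^{21}k^{-1/10}=o(1).$$
By Markov's inequality, (ii) fails with probability at most $10s^2/k=o(1)$.

For (iii), round each $\log w_i(x)$ down to a multiple of $1/(100n)$. The resulting function $\tilde L$ satisfies $e^{-0.01}\le L/\tilde L\le e^{0.01}$. The number of rounded functions is at most
$$(100n+1)^{nk}=\exp\big(O(k^{1.2}\log k)\big).$$
By Hoeffding's inequality, the sample mean of $\min\{\tilde L,K\}$ falls more than $0.05$ below its expectation with probability at most $\exp(-k^{1.3}/200)$. With probability $1-o(1)$, this happens for no $\tilde L$. On that event,
$$M^{-1}\sum_tL(A_t)\ge e^{-0.02}\,\mathbb E_A\min\{L,K\}-0.05.$$
Since $\mathbb E_AL=1$, this implies (iii). ∎

**The kernel.** Let $T(x,y,z)=1$ if $x,y,z$ are distinct and occur in a common tuple $A_t$. Let $T=0$ otherwise. By (i), each $T(\cdot,y,z)$ has at most $20s$ nonzero entries, so $T$ has a $(0,\sqrt{20s})$-factorization. After lifting to degree $r$,
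$$Z^2\le20s/N\lesssim1/N+1/\log k\lesssim1/\Lambda.$$

**Two hypotheses.** Draw the inputs i.i.d. from $p_A$. Under hypothesis 0, $A$ is uniform on $\mathcal X^s$. Under hypothesis 1, it is uniform on the list $A_1,\dots,A_M$. Then
$$\mathbb E_0U_T\le Ms^3/k^3\le0.01,\qquad\mathbb E_1U_T\ge0.9(1-3/s)\ge0.81.\tag{6}$$

**Information bound.** Fix an interactive protocol. Let $P_A$ be its transcript law given $A$, and let $P_0,P_1$ be the two mixtures.

Changing one entry of $A=(a_1,\dots,a_s)$ moves $p_A$ by at most $1/s$ in total variation. Under hypothesis 0 the entries are independent, so Lemma 3 gives
$$I(A;\pi)\le\sum_{j=1}^sI(a_j;\pi\mid a_{-j})\le s\cdot\frac{3N}{s^2}\le0.01\log k.$$
Put $L_\pi(A)=(dP_A/dP_0)(\pi)$. By (1), $L_\pi\in\mathcal L$. Under the joint law of hypothesis 0, $\log L_\pi(A)$ has mean $I(A;\pi)$, and its negative part has mean at most $1/e$. Hence
$$\Pr{}_0[L_\pi(A)>K]\le\frac{0.01\log k+1}{0.1\log k}\le0.2.$$

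**Conclusion.** By (iii),
$$\mathrm{TV}(P_0,P_1)=\mathbb E_{\pi\sim P_0}\Big(1-\frac1M\sum_tL_\pi(A_t)\Big)_+\le0.1+\mathbb E_{\pi\sim P_0}\mathbb E_A(L_\pi(A)-K)_+\le0.3.$$
Clip the estimator to $[0,1]$. Its means under the two hypotheses then differ by at most $0.3$. If its error is $\alpha^2$, (6) gives $0.8\le2\alpha+0.3$, so $\alpha\ge1/4$. ∎

**Consequence for degree three.** Divide $T$ by $\sqrt{20s}$. Add a point $*$ with $T(*,*,*)=1$ and all other new entries zero. The resulting kernel has $\|T\|_\infty=1$, and its flattening has $\gamma_2$ norm one. Yet for $N\ge\log k$,
$$R_{\rm int}(T)\ge\frac1{320s}\gtrsim\frac{\log k}{N}.$$
Take $\epsilon=1$ and $n=\lfloor k^{1/5}\rfloor$, which eventually exceeds every power of $\log k$. This shows that the bound $O(\|T\|_\infty^2/N)$ of [12, Theorem 8] does not extend to degree three, with any number of rounds.

## Appendix F. Proof of the slicing theorem

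**Part (a).** Choose $T'$ with $\|T-T'\|_\infty\le\alpha$ and $\nu(T')=B=\nu_\alpha(T)$. The block estimator is unbiased for $U_{T'}$, which is within $\alpha$ of $U_T$. Note that $m\ge r$, $m\epsilon^2\ge1$ and $M\ge N/(4r)$.

Condition on the seed, and expand $V_l$ according to which positions contribute Laplace noise. Consider a set of $j$ such positions, and write $(m)_j=m!/(m-j)!$. Its contribution is a sum of $(m)_j$ orthogonal noise monomials, with coefficients at most $1/(m)_j$ in absolute value. Its second moment is at most
$$(8r^2/\epsilon^2)^j/(m)_j\lesssim1.$$
Given only the partition, the $V_l$ are therefore independent with bounded second moments. Their average has conditional variance $O(1/M)$.

The conditional mean $W_l$ of $V_l$ is the U-statistic of $T'/B$ on block $l$, so $|W_l|\le1$. Two independent uniform $r$-tuples of distinct users intersect with probability at most $r^2/n$. Hence $|\operatorname{Cov}(W_l,W_{l'})|\le2r^2/n$ for $l\ne l'$.

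The total variance is $O(B^2(1/M+1/n))=O(B^2/N)$.

**Part (b).** The argument parallels the passage from randomized communication protocols to approximate nuclear norms [19, 16]. Take a protocol with error at most $\alpha^2$, and clip its output $\hat U$ to $[-1,1]$.

Split the users into groups $I_1,\dots,I_r$, each of size at least $n/(2r)$. For $x\in\mathcal X^r$ and $t\in[0,1]^r$, give each user in $I_j$, independently, the input $x_j$ with probability $t_j$ and the input $o$ otherwise. Let $g_t(x)=\mathbb E\,U_T$.

This is a polynomial in $t$ of degree at most $r$. For $S\subseteq[r]$, the coefficient of $\prod_{j\in S}t_j$ is
$$\frac{(r)_{|S|}\prod_{j\in S}|I_j|}{(n)_{|S|}}\;T\big((\delta_{x_j}-\delta_o)_{j\in S},o,\dots,o\big).$$
The prefactor is at least $(2r)^{-r}$, and the kernel values on the right sum over $S$ to $T(x)$. Interpolation on the grid $\{0,1/r,\dots,1\}^r$ therefore gives
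$$T=\sum_t\mu_tg_t,\qquad\sum_t|\mu_t|\le C,\tag{7}$$
with coefficients independent of $x$.

Fix $t$. Relative to the all-$o$ law, the transcript has density $L=\prod_jL_j(\pi,x_j)$, where
$$L_j(\pi,x_j)=\prod_{i\in I_j}\big(1-t_j+t_j\ell_i(\pi,x_j)\big).$$
By Lemma 3, $L$ and each $L_j$ have second moment at most $e^{3N}$ under that law. Put $K=re^{3N}/\alpha$ and
$$\tilde g_t(x)=\mathbb E_o\Big[\hat U(\pi)\prod_j\min\{L_j(\pi,x_j),K\}\Big].$$
This function has the form (2), so $\nu(\tilde g_t)\le K^r$. By the accuracy of $\hat U$ and the Cauchy–Schwarz inequality,
$$|\tilde g_t(x)-g_t(x)|\le\alpha+\sum_j\mathbb E_o\big[L\,\mathbf 1[L_j>K]\big]\le\alpha+\frac1K\sum_j\mathbb E_o[LL_j]\le2\alpha.$$
Substituting $\tilde g_t$ for $g_t$ in (7) proves (b). ∎

## References

[1] K. Azuma. Weighted sums of certain dependent random variables. *Tôhoku Math. J.*, 1967.

[2] J. Bell, A. Bellet, A. Gascón, T. Kulkarni. Private protocols for U-statistics in the local model and beyond. *AISTATS*, 2020.

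[3] J. Błasiok, M. Bun, A. Nikolov, T. Steinke. Towards instance-optimal private query release. *SODA*, 2019.

[4] G. Bravo-Hermsdorff, R. Busa-Fekete, M. Ghavamzadeh, A. Muñoz Medina, U. Syed. Private and communication-efficient algorithms for entropy estimation. *NeurIPS*, 2022.

[5] C. Butucea, Y. Issartel. Locally differentially private estimation of nonlinear functionals of discrete distributions. arXiv:2107.03940, 2021.

[6] O. Collier, L. Comminges, A. Tsybakov. Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.*, 2017.

[7] M. Deza, M. Laurent. *Geometry of Cuts and Metrics*. Springer, 1997.

[8] J. Diestel, H. Jarchow, A. Tonge. *Absolutely Summing Operators*. Cambridge University Press, 1995.

[9] J. Duchi, M. Jordan, M. Wainwright. Minimax optimal procedures for locally private estimation. *JASA*, 2018.

[10] J. Duchi, R. Rogers. Lower bounds for locally private estimation via communication complexity. *COLT*, 2019.

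[11] A. Edmonds, A. Nikolov, J. Ullman. The power of factorization mechanisms in local and central differential privacy. *STOC*, 2020.

[12] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, A. Sealfon. On computing pairwise statistics with local differential privacy. *NeurIPS*, 2023. arXiv:2406.16305.

[13] W. T. Gowers. Quasirandom groups. *Combin. Probab. Comput.*, 2008.

[14] W. T. Gowers, E. Viola. The communication complexity of interleaved group products. *STOC*, 2015.

[15] M. Joseph, J. Mao, S. Neel, A. Roth. The role of interactivity in local differential privacy. *FOCS*, 2019.

[16] L. Hambardzumyan, H. Hatami, P. Hatami. Dimension-free bounds and structural results in communication complexity. *Israel J. Math.*, 2023.

[17] C. Huang, X. Huo. A statistically and numerically efficient independence test based on random projections and distance covariance. arXiv:1701.06054, 2017.

[18] Y. Issartel. Functional estimation under local differential privacy: general lower bounds and applications to entropy and power sums. arXiv:2611.25063, 2026.

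[19] N. Linial, A. Shraibman. Lower bounds in communication complexity based on factorization norms. *Random Structures & Algorithms*, 2009.

[20] A. Nikolov, K. Talwar, L. Zhang. The geometry of differential privacy: the sparse and approximate cases. *STOC*, 2013.

[21] Q. Sinh, J. Ramon. Accurate, private, secure, federated U-statistics with higher degree. arXiv:2603.01986, 2026.

[22] P. Vepakomma, S. N. Pushpita, R. Raskar. Private measurement of nonlinear correlations between data hosted across multiple parties. arXiv:2110.09670, 2021.

[23] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[24] A. Wyner. The common information of two dependent random variables. *IEEE Trans. Inform. Theory*, 1975.
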